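# EXTRA MARGINAL DATA AND MINIMAX RATES FOR A BIVARIATE DENSITY WITH A CONVEX EDGE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A bivariate density is to be estimated from $n$ pairs and from extra samples on its two components, the smaller of which has size $N$. We show that the extra samples can improve the minimax rate by a power of $n$, even when the marginals are not the hard part of the problem. The density is assumed to jump to zero along an unknown, positively curved convex edge with $\alpha\ge2$ derivatives, and to have $\beta>\alpha$ derivatives inside. The gain is governed by the map that moves a point of the edge along a vertical chord and then along a horizontal one. Over edges for which this map has a given rational rotation number, the minimax mean integrated squared error has order $n^{-\alpha/(\alpha+1)}$, even if both marginals are known. For almost every rotation number it has order $\min\{n^{-\alpha/(\alpha+1)},(nN)^{-\alpha/(3\alpha+2)}\}$. This is proved for $N$ up to an explicit power of $n$, a range that includes rates arbitrarily close to $n^{-1}$ when $\alpha\ge5$ and $\beta$ is large. Near an edge whose map has periodic points, all of them hyperbolic, the order is $n^{-\beta/(\beta+1)}+\min\{n^{-\alpha/(\alpha+1)},N^{-\alpha/(2\alpha+1)}\}$ for every $N$. One estimator, which uses the smoothness bounds but no knowledge of the map, attains all three rates. Almost every shear of any such edge of class $C^3$ falls into one of the two favourable cases.

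**KEYWORDS.** Boundary estimation, Chess billiard, Geometric tomography, Minimax rate, Rotation number, Unpaired data.

**SHORT TITLE.** Marginal data and edges.

## 1. INTRODUCTION

Let $\mathcal Z$ be a sample of $n$ pairs from the density $f$ of $(X,Y)$. Let $\mathcal X$ and $\mathcal Y$ be further samples, of sizes $p$ and $q$, from the marginal densities $f_X$ and $f_Y$, all observations being independent. An infinite sample size means that the corresponding marginal is known. Put $N=\min(p,q)$. We ask how much $\mathcal X$ and $\mathcal Y$ can contribute to estimating $f$.

Hall and Neumeyer (2006) raised this question and proposed a copula-based estimator. It converges quickly when the copula density is nearly constant or very smooth. In their section 3.1 they argue that, when the difficulty is truly multivariate, no quantity of marginal data changes the convergence rate. For classes of smooth densities that is correct, because the hardest alternatives can be built from bumps with zero marginals. Other work fits the same picture. Known marginals lower the variance of root-$n$ estimators of linear functionals (Bickel, Ritov and Wellner, 1991). The Wasserstein bound of Kim, Kim and Park (2026) keeps its paired-sample term however large the marginal samples are.

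We show that the principle does not extend to densities with edges. Suppose $f$ is smooth and positive on an unknown convex set, and vanishes outside. If the boundary has $\alpha$ derivatives, the classical rate from pairs alone is $n^{-\alpha/(\alpha+1)}$; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). The difficulty here lies in the dependence. The copula density is discontinuous, whereas the pairs already give both marginals at the faster mean-square rate $n^{-2\alpha/(2\alpha+1)}$.

The value of marginal data turns out to depend on the dynamics of a circle map attached to the edge, and we obtain matching upper and lower bounds in three cases. Over edges with a given rational rotation number, marginal data do not change the rate. For almost every rotation number, and in a polynomial range of $N$, the rate depends on the *product* $nN$. Near a hyperbolic edge, enough marginal data give the rate that would apply if the edge were known. In each case, extra data on only one component give no improvement.

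The closest mathematical work is in geometric tomography, since the marginals of a uniform density are, up to scale, two X-rays of its support. Gardner and McMullen (1980) showed that four suitable X-rays determine a convex body. Two do not, because of the "switching components" described by Gardner (2006, Chapter 1), although they determine most bodies in the sense of category (Volčič and Zamfirescu, 1989). Gardner and Kiderlen (2007) proved consistency of a reconstruction from four noisy X-rays, and Dulio et al. (2008) bounded the distance between bodies with equal X-rays. Those papers do not involve paired data or give minimax rates. Our first lower bound uses a smooth form of switching components.

The circle map is due to John (1941), and is now called the chess billiard (Nogueira and Troubetzkoy, 2020). Our hyperbolicity assumption is the Morse–Smale condition used for internal waves by Dyatlov, Wang and Zworski (2021).

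## 2. METHODOLOGY

*2.1. Model.* Fix integers $\beta>\alpha\ge2$ and a constant $M>1$. An *oval* is a compact convex planar set whose boundary is $C^2$ with positive curvature. Let $\mathcal K$ be the class of ovals in $[-M,M]^2$ with curvature at least $1/M$, whose arclength parametrisation has continuous derivatives of orders $1,\dots,\alpha$ bounded by $M$. Let $\mathcal G$ be the class of functions $g:\mathbb R^2\to[1/M,M]$ whose partial derivatives up to order $\beta$ are continuous and bounded by $M$. Our model $\mathcal F$ consists of the probability densities
$$f=g\,1_K,\qquad g\in\mathcal G,\quad K\in\mathcal K .$$
Both $g$ and $K$ are unknown. We write $|\cdot|$ for area or length, $\|\cdot\|$ for the $L^2$ norm and $d_H$ for Hausdorff distance. The relations $\lesssim$ and $\asymp$ involve constants that do not depend on $n,p,q$, or on $f$ in the class under discussion.

For $z\in\partial K$, let $\sigma_Xz$ and $\sigma_Yz$ be the other ends of the vertical and horizontal chords through $z$. These involutions have two fixed points each, which we call *turning points*. Define the *chord map*
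$$T=\sigma_Y\circ\sigma_X .$$
It is an orientation-preserving diffeomorphism of $\partial K$. Its *rotation number* $\theta(K)\in(0,1)$ is the long-run fraction of an anticlockwise turn made per step. We call $K$ *hyperbolic* if $T$ has periodic points, and $(T^Q)'(z)\ne1$ whenever $T^Qz=z$ with $Q\ge1$. We also use the half-steps $\tau_{2i}=T^i$ and $\tau_{2i+1}=\sigma_XT^i$.

For example, let $E_\varphi$, for $0<\varphi<\pi$, be the ellipse with boundary
$$s\mapsto(\cos s,\ \cos(s-\varphi)).\tag{2.1}$$
Then $\sigma_Xs=-s$, $\sigma_Ys=2\varphi-s$ and $\theta(E_\varphi)=\varphi/\pi$.

*2.2. Estimator.* Split $\mathcal Z$ into nearly equal parts $\mathcal Z_1,\mathcal Z_2,\mathcal Z_3$. To *select* from a finite list of functions $h$, using a sample, is to minimise $\|h\|^2$ minus twice the sample mean of $h$. We build three lists from $\mathcal X,\mathcal Y,\mathcal Z_1$, select one function from each using $\mathcal Z_2$, and select $\hat f$ from these three using $\mathcal Z_3$.

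Lemma 2 of the Appendix divides $\mathcal G\times\mathcal K$ into $\exp\{O(\eta^{-1/\beta})\}$ sets, called $\eta$-*cells*. Two members $(g,K)$ and $(g',K')$ of a cell satisfy
$$d_H(K,K')\lesssim\eta^{1/\beta},\quad \sup_{[-M,M]^2}|g-g'|\lesssim\eta^{1/2},\quad\text{both marginals of }(g-g')1_K\text{ are uniformly }O(\eta).\tag{2.2}$$

**The list $\mathcal L_1$** is nonrandom. It approximates every $f\in\mathcal F$ with squared error $O(n^{-\alpha/(\alpha+1)})$, and $\log\#\mathcal L_1\lesssim n^{1/(\alpha+1)}$.

**The list $\mathcal L_2$** carries information along orbits of $T$. Fix $\kappa$ with
$$\frac{\alpha}{\alpha+1}<\kappa<\kappa_*=\min\Big\{\frac{2\alpha(2\alpha+1)}{3(\alpha+1)^2},\ \frac{\alpha(\beta+1)}{\alpha\beta+2\alpha+1}\Big\}.\tag{2.3}$$
This interval is nonempty for all $\beta>\alpha\ge2$. Put
$$\epsilon=\max\{(nN)^{-\alpha/(3\alpha+2)},\,n^{-\kappa}\},\qquad k=\epsilon^{-1/\alpha},\qquad m=\lceil k/(n\epsilon)\rceil .\tag{2.4}$$

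A *patch* is a set of the form $\{|x|\le h_1,\ |y-\Pi(x)|\le h_2\}$ in some Cartesian frame, where $\Pi$ is a polynomial of degree below $\alpha$. Call a member of $\mathcal K$ *admissible* if it contains $\mathcal Z_1$, and if every patch inside it with area at least $C_0n^{-1}\log n$ meets $\mathcal Z_1$. Here $C_0$ is a large constant. Choose an admissible pilot $\tilde K$ whose rotation number $\tilde\theta$ is irrational and satisfies
$$|\tilde\theta-P/Q|\le Q^{-2}\quad\text{for some coprime }P,Q\text{ with }m\le Q\le k/\log n.\tag{2.5}$$
If there is none, or if $\epsilon>n^{-\alpha/(\alpha+1)}$, take $\mathcal L_2=\{0\}$.

Use polar coordinates $(t,s)$, with radius $t$ and angle $s$, about the centre of a disc of radius $1/M$ inside $\tilde K$. Identify $\partial\tilde K$ with the circle of angles, and let the maps $\tau_j$ be those of $\tilde K$. If $\rho$ and $\tilde\rho$ are the radial functions of $K$ and $\tilde K$, the correction we need is
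$$\mu(s)=\int_{\tilde\rho(s)}^{\rho(s)}g(t,s)\,t\,dt .$$
Lemma 4 provides a *base* $B$ with the following properties:

> $B$ is a union of $O(Q/m)$ closed arcs, $|B|\lesssim1/m$, $B$ contains the arcs of radius $1/m$ about the turning points, and $J(s)=\min\{j\ge0:\tau_js\in B\}<2m$ for all $s$. (2.6)

Cut the circle at the points of $\tau_j^{-1}(\partial B)$, for $j\le2m$, and at $\lceil k\rceil$ equally spaced points. This gives $O(k)$ open arcs $I$ of length $O(1/k)$, on each of which $J$ is constant.

Let $\psi$ be a Legendre polynomial of degree below $\alpha$, rescaled to $I$ and extended by zero, so that $|\psi|\le1$. Put $\psi_j=\psi\circ\tau_j^{-1}$. For $j<J$, the function $\psi_j+\psi_{j+1}$ is the restriction to $\partial\tilde K$ of a function $\Psi_j$ of one coordinate, namely $x$ for even $j$ and $y$ for odd $j$. We take $\Psi_j$ to vanish outside the projection of $\tau_jI$. Write
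$$\Psi=\sum_{j<J}(-1)^j\Psi_j=\Psi^X(x)+\Psi^Y(y).$$
The sum telescopes on $\partial\tilde K$, where $\psi=\Psi+(-1)^J\psi_J$. We therefore estimate $\int\psi\mu$ by
$$\frac1p\sum_{x\in\mathcal X}\Psi^X(x)+\frac1q\sum_{y\in\mathcal Y}\Psi^Y(y)-\int_{\tilde K}\Psi\tilde g+(-1)^J\int_B\psi_J\,\tilde\mu ,\tag{2.7}$$
reading an average over an infinite sample as an expectation.

In (2.7), $\tilde g$ and $\tilde\mu$ are guesses. We take one $\tilde g$ from each $(\epsilon/m)$-cell that contains a pair $(\tilde g,\tilde K)$. We let $\tilde\mu$ range over a smallest sup-norm $\epsilon$-net for the functions on $B$ whose derivatives of orders $0,\dots,\alpha$ are bounded by a large constant.

For each guess, (2.7) supplies the Legendre coefficients of a piecewise polynomial $\hat\mu$. Choose $\hat\rho(s)\in[0,3M]$ to bring $\int_{\tilde\rho(s)}^{\hat\rho(s)}\tilde g\,t\,dt$ nearest to $\hat\mu(s)$, and let $\hat K$ have radial function $\hat\rho$. The functions $\tilde g1_{\hat K}$ form $\mathcal L_2$.

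**The list $\mathcal L_3$** matches marginals. Compute from $\mathcal X$ and $\mathcal Y$ the estimators $\hat f_X,\hat f_Y$ of Lemma 5, and let $\eta=n^{-\beta/(\beta+1)}$. In each $\eta$-cell choose $(g',K')$ to minimise, to within $\eta$, the sum of the $L^2$ distances between the marginals of $g'1_{K'}$ and $\hat f_X,\hat f_Y$. The functions $g'1_{K'}$ form $\mathcal L_3$.

The lists are exponentially long. The estimator establishes what is attainable, and we make no claim of computational efficiency.

## 3. THEORETICAL PROPERTIES

*3.1. General issues.* The following heuristic explains the results. Each marginal reveals, with noise, a weighted sum of the errors in the edge at the two ends of a chord. The error at $z$ therefore determines the errors at $Tz$, $T^2z$ and so on. If we follow orbits for $m$ steps, the pairs need supply starting values on only a fraction $1/m$ of the edge, while the variance of the marginal noise is multiplied by $m$. The total error should be of order
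$$(nm)^{-\alpha/(\alpha+1)}+(N/m)^{-\alpha/(2\alpha+1)},$$
and balancing the terms gives $(nN)^{-\alpha/(3\alpha+2)}$. If all orbits close, $m$ cannot grow. If the edge is hyperbolic, contraction near the periodic points makes starting values unnecessary.

*3.2. Minimax rates.* For $\mathcal H\subset\mathcal F$ define
$$R(\mathcal H)=\inf_{\check f}\ \sup_{f\in\mathcal H}\ E\!\int(\check f-f)^2,$$
where $\check f$ ranges over all estimators based on $\mathcal X,\mathcal Y,\mathcal Z$. Let $\mathcal F_\theta=\{g1_K\in\mathcal F:\theta(K)=\theta\}$. In Theorems 1–3, $M$ is any constant that is large enough in terms of $\alpha$, $\beta$ and $\theta$ or $K_0$. The conclusions hold as $n\to\infty$, uniformly in $0\le p,q\le\infty$. All the upper bounds are attained by $\hat f$.

**Theorem 1.** *If $\theta\in(0,1)$ is rational, then $R(\mathcal F_\theta)\asymp n^{-\alpha/(\alpha+1)}$.*

An irrational number is of *Roth type* if, for every $\zeta>0$, the denominators of its continued-fraction convergents satisfy $Q_{i+1}=O(Q_i^{1+\zeta})$. Equivalently, for every $\zeta>0$ the distance from $j\theta$ to the integers is at least a constant times $j^{-1-\zeta}$. Almost every number is of Roth type.

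**Theorem 2.** *Let $\theta\in(0,1)$ be of Roth type, let $\kappa$ satisfy (2.3), and put*
$$\epsilon_{n,N}=\min\big\{n^{-\alpha/(\alpha+1)},\ (nN)^{-\alpha/(3\alpha+2)}\big\}.$$
*If $\epsilon_{n,N}\ge n^{-\kappa}$, then $R(\mathcal F_\theta)\asymp\epsilon_{n,N}$. Otherwise $R(\mathcal F_\theta)\lesssim n^{-\kappa}$.*

The class $\mathcal F_\theta$ is fixed and is not localised. Nothing is assumed about the dynamics beyond the rotation number.

**Theorem 3.** *Let $K_0$ be a hyperbolic oval with $C^\alpha$ boundary. Let $\mathcal H=\{g1_K\in\mathcal F:d_H(K,K_0)\le\eta_0\}$, where $\eta_0>0$ is fixed and sufficiently small. Then*
$$R(\mathcal H)\asymp n^{-\beta/(\beta+1)}+\min\big\{n^{-\alpha/(\alpha+1)},\ N^{-\alpha/(2\alpha+1)}\big\}.$$

The first term is the rate for known $K$. Hyperbolic ovals have rational rotation numbers, so Theorem 3 concerns subclasses of those in Theorem 1. The worst case in Theorem 1 arises near ovals all of whose orbits close.

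In Theorems 2 and 3 the improvement starts when $N$ exceeds $n^{(2\alpha+1)/(\alpha+1)}$ in order of magnitude. We have not determined the exact rate in Theorem 2 beyond the range allowed by (2.3), nor the rate for irrational numbers that are not of Roth type.

*3.3. Which case is typical.* For an oval $K$, let $K^t=\{(x,y-tx):(x,y)\in K\}$.

**Theorem 4.** *Let $K$ be an oval with $C^3$ boundary. For Lebesgue-almost every $t$, either $K^t$ is hyperbolic or $\theta(K^t)$ is of Roth type.*

Thus, if $f\in\mathcal F$ has a $C^3$ edge, then for almost every $t$ the density of $(X,Y-tX)$ belongs to a class in which marginal data improve the minimax rate by a power of $n$. The rational part of the proof follows Dyatlov, Wang and Zworski (2021, Lemma 2.7). The irrational part is a version, for our family, of a theorem of Tsujii (1992).

## 4. EXAMPLES

*4.1. Exponents.* For $\alpha=2$ and $\beta\ge4$ we have $\kappa_*=20/27$. All three rates equal $n^{-2/3}$ when $N\le n^{5/3}$. For larger $N$ they are as follows.

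| Class | Minimax rate | Range |
|---|---|---|
| Rational rotation number | $n^{-2/3}$ | $n^{5/3}\le N\le\infty$ |
| Roth-type rotation number | $(nN)^{-1/4}$ | $n^{5/3}\le N\le n^b$, for any $b<53/27$ |
| Near a hyperbolic oval | $N^{-2/5}+n^{-\beta/(\beta+1)}$ | $n^{5/3}\le N\le\infty$ |

For $\alpha\ge5$ the first entry in the minimum at (2.3) exceeds 1, so $\kappa_*\to1$ as $\beta\to\infty$.

*4.2. Ovals.* The uniform distribution on $E_\varphi$ has correlation $\cos\varphi$. The classes $\mathcal F_\theta$ containing the ellipses with correlations $0$ and $\frac12$ fall under Theorem 1. For almost every correlation the class falls under Theorem 2.

To obtain hyperbolic ovals, deform a disc slightly and smoothly along a short arc away from the turning points. Then $T^2$ has fixed points but is not the identity. By the monotonicity shown in section A.6, $\theta(K^t)=\frac12$ on a nondegenerate interval of values of $t$. By Theorem 4, almost all of those $K^t$ are hyperbolic.

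## APPENDIX: Proofs

*A.1. Preliminaries.* Throughout, $n$ is large. We use three groups of standard facts.

**(F1)** (de Melo and van Strien, 1993, Chapter I.) The rotation number $\theta$ of an orientation-preserving circle homeomorphism $T$ depends continuously and monotonically on its lift. If $\theta$ is rational, every orbit accumulates at a periodic point. If $\theta$ is irrational, there is a continuous monotone degree-one map $H$ onto $\mathbb R/\mathbb Z$ with $H\circ T=H+\theta$. In that case, let $P/Q$ and $P'/Q'$ be consecutive convergents, and lift $T$ with period 1. Then any $Q'$ consecutive images of the interval between $s$ and $T^Qs-P$ have disjoint interiors on the circle.

**(F2)** (Kolmogorov and Tikhomirov, 1961.) Functions on a fixed $d$-dimensional cube, with uniformly bounded derivatives of orders $0,\dots,\nu$, have a sup-norm $\eta$-net of log-cardinality $O(\eta^{-d/\nu})$. On an interval of length $L\lesssim1$ the bound is $O\{L\eta^{-1/\nu}+\log(1/\eta)\}$.

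**(F3)** (Tsybakov, 2009, Chapter 2.) For $d\ge8$, the cube $\{0,1\}^d$ contains a *code* of at least $2^{d/8}$ points at mutual Hamming distance at least $d/8$. Suppose densities $f_\omega$, $\omega\in\Omega$, have mutual squared distances $\gtrsim\delta$, with $\#\Omega\to\infty$. Suppose also that the Kullback–Leibler divergence of each data law from one fixed law is at most $\frac12\log\#\Omega$. Then the minimax risk is $\gtrsim\delta$, by Fano's inequality.

Every $K\in\mathcal K$ contains a disc of radius $1/M$. Its radial function, about any interior point at distance at least $1/(2M)$ from $\partial K$, has $\alpha$ uniformly bounded derivatives. Hence $\mathcal L_1$ exists, by (F2) applied to the radial function with accuracy $n^{-\alpha/(\alpha+1)}$, and to $g$ with the square root of that accuracy.

Let $D(x)$ be the distance from $x$ to the nearer end of the projection of $K$ on the $x$-axis. The curvature bounds give
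$$|dx/ds|\asymp D(x)^{1/2}\quad\text{along }\partial K,\tag{A.1}$$
whether $s$ is arclength or polar angle.

**Lemma 1.** *Let $f$ and the members of a fixed finite list $\mathcal L\subset L^2$ be uniformly bounded. If $\hat h$ is selected using $n$ observations from $f$, then*
$$E\|\hat h-f\|^2\lesssim\min_{h\in\mathcal L}\|h-f\|^2+(1+\log\#\mathcal L)/n .$$

*Proof.* Write $\mathbb P_n$ and $\mathbb P$ for the empirical and true laws. Up to a term free of $h$, the criterion is $\|h-f\|^2-2(\mathbb P_n-\mathbb P)(h-f)$. The variance of $h-f$ under $\mathbb P$ is $\lesssim\|h-f\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$2|(\mathbb P_n-\mathbb P)(h-f)|\le\tfrac12\|h-f\|^2+C(u+\log\#\mathcal L)/n$$
for all $h\in\mathcal L$. Compare $\hat h$ with the best $h$, and integrate over $u$. ∎

Applying the lemma twice, conditionally, we obtain for $i=1,2,3$
$$E\|\hat f-f\|^2\lesssim E\Big\{\min_{h\in\mathcal L_i}\|h-f\|^2+\frac{1+\log\#\mathcal L_i}{n}\Big\}.\tag{A.2}$$
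The case $i=1$ gives the upper bound $n^{-\alpha/(\alpha+1)}$ on all of $\mathcal F$.

**Lemma 2.** *For $0<\eta<\frac12$ there is a partition of $\mathcal G\times\mathcal K$ into $\exp\{O(\eta^{-1/\beta})\}$ cells satisfying (2.2).*

*Proof.* Let $h=\eta^{1/\beta}$. First record the nearest member to $g$ of an $\eta^{1/2}$-net from (F2). Next record which squares of a grid of side $h$ meet $\partial K$. They form a connected family of $O(1/h)$ squares, so there are $e^{O(1/h)}$ possibilities.

Put $G(x,y)=\int_0^yg(x,v)\,dv$. At the centre of each recorded square, record each derivative of $G$ of order $j<\beta$, rounded to a multiple of $h^{\beta-j}$. For the first square the number of possibilities is polynomial in $1/h$. By Taylor's formula it is bounded for a square adjacent to one already treated. Do the same with the coordinates interchanged. In all there are $e^{O(1/h)}$ records, and these define the cells.

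Within a cell the first two parts of (2.2) are immediate, and $|G-G'|\lesssim h^\beta$ on $\partial K$. The $X$-marginal of $(g-g')1_K$ is the difference of the values of $G-G'$ at the ends of a vertical chord. The $Y$-marginal is treated likewise. ∎

*A.2. Upper bound in Theorem 2.* We may assume $\epsilon\le n^{-\alpha/(\alpha+1)}$, so that $m\asymp\epsilon^{-(\alpha+1)/\alpha}/n$. Put $r=(n^{-1}\log n)^{\alpha/(\alpha+1)}$. Substitution in (2.3) and (2.4) gives
$$k/m\asymp n\epsilon\ge n^{1-\kappa},\qquad km/N\lesssim\epsilon^2,\qquad km^2r^2=o(\epsilon),\qquad(m/\epsilon)^{1/\beta}\lesssim n\epsilon .\tag{A.3}$$
The last two relations use the two entries of $\kappa_*$, respectively.

**Lemma 3.** *With probability at least $1-n^{-1}$, the true oval is admissible. Any two admissible ovals are within Hausdorff distance $O(r)$.*

*Proof.* Patches are semialgebraic sets of bounded complexity, so they form a Vapnik–Chervonenkis class. For such a class, with probability at least $1-n^{-1}$ every member of probability at least $Cn^{-1}\log n$ contains a sample point (Blumer et al., 1989). Since $g\ge1/M$, the first claim follows.

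Let $K,K'$ be admissible with $d_H(K,K')=\Delta>0$, attained, say, at $z\in\partial K$. It suffices to find a patch of area $\gtrsim\Delta^{1+1/\alpha}$ in $K\setminus K'$, because that set contains no data. If $\Delta$ exceeds a small constant, $K\setminus K'$ contains a square of fixed size.

Otherwise take the origin at the point of $K'$ nearest $z$, with the vertical axis through $z$. On a fixed interval about 0 the two boundaries are graphs of functions $\phi_1,\phi_2$ with $\alpha$ bounded derivatives. Their difference is $O(\Delta)$ and equals $\Delta$ at 0. By the interpolation inequality for derivatives, its derivative is $O(\Delta^{1-1/\alpha})$. So on $|x|\le c\Delta^{1/\alpha}$, with $c$ small, we have $\phi_1-\phi_2\ge\Delta/2$, and $\phi_1$ is within $\Delta/10$ of its Taylor polynomial $\Pi$ of degree $\alpha-1$. The patch $\{|x|\le c\Delta^{1/\alpha},\ |y-\Pi(x)+\Delta/4|\le\Delta/10\}$ is as required. ∎

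**Lemma 4.** *If $\tilde\theta$ is irrational and (2.5) holds, there is a base satisfying (2.6).*

*Proof.* Take $H$ from (F1) and put $A_i=H^{-1}([0,3/Q]-i\tilde\theta)$, so that $TA_i=A_{i-1}$. By (2.5), any $Q$ consecutive points of a $\tilde\theta$-rotation orbit lie within $1/Q$ of distinct points of a grid of spacing $1/Q$. Hence any $Q$ consecutive arcs $A_i$ cover the circle, and cover no point more than six times.

The arcs with $0\le i<Q+m$ thus have total length at most $24\pi$. For some residue class of $i$ modulo $m$, their total length is at most $24\pi/m$. Let $B$ consist of the arcs in that class and the four arcs about the turning points. Each $s$ lies in some $A_i$ with $m\le i<Q+m$, so $T^js\in B$ for some $j<m$. ∎

Since $\theta$ is of Roth type, it has a convergent with $m\le Q\lesssim m^{1+\zeta}$, for any fixed $\zeta>0$. By (A.3), it therefore satisfies (2.5). Off the event in Lemma 3 the loss is bounded, which contributes $O(1/n)$ to the risk. On that event a pilot exists, $|\rho-\tilde\rho|\lesssim r$, and $\mu$ has $\alpha$ bounded derivatives. Condition on such a $\mathcal Z_1$.

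By Lemma 2, (F2), (2.5) and (A.3),
$$\log\#\mathcal L_2\lesssim(m/\epsilon)^{1/\beta}+k|B|+(Q/m)\log n\lesssim n\epsilon .\tag{A.4}$$
Fix the guess for which $(\tilde g,\tilde K)$ and $(g,\tilde K)$ share a cell, and $|\tilde\mu-\mu|\le\epsilon$ on $B$. The error of (2.7) has four parts, which we sum over all $I$ and $\psi$.

*Linearisation.* Let $j<J$ be even; odd $j$ is treated in the same way. The total variation of $\Psi_j$ equals that of $\psi$, and so is bounded. Write $x(s)$ for the abscissa on $\partial\tilde K$. Polar coordinates and Fubini's theorem give
$$\Big|\int\Psi_j\,(f-g1_{\tilde K})-\int(\psi_j+\psi_{j+1})\,\mu\Big|\lesssim r\int\big|\{s:|x(s)-x|\le Cr\}\big|\ |d\Psi_j|(x).$$
By (A.1) for $\tilde K$, the set on the right has measure $\lesssim rD(x)^{-1/2}$. As $\tau_jI$ avoids $B$, we have $D(x)\gtrsim m^{-2}$ on the support of $\Psi_j$. The right side is therefore $O(mr^2)$. Telescoping, we get
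$$\int\psi\mu=E\Psi^X(X)+E\Psi^Y(Y)-\int_{\tilde K}\Psi g+(-1)^J\int_B\psi_J\mu+O(m^2r^2).$$
The remainders sum to $O(km^2r^2)=o(\epsilon)$.

*Sampling error.* Let $L_I=\sum_{j<J}|\tau_jI|$. For each $j$ the arcs $\tau_jI$ are disjoint as $I$ varies, so $\sum_IL_I\lesssim m$.

For fixed $I$, the arcs $\tau_jI$ with even $j<J$ are disjoint, since their points reach $B$ at different times. So are the arcs with odd $j$, which are their images under $\sigma_X$. A line meets $\partial\tilde K$ at most twice. Hence $\Psi^X$ and $\Psi^Y$ are bounded by 2, and are supported on sets of length $O(L_I)$. The marginal densities are bounded, so the expected absolute errors of the two averages sum to at most a constant times
$$\sum_I(L_I/N)^{1/2}\lesssim(km/N)^{1/2}\lesssim\epsilon .$$

*Error from $\tilde g$.* By (2.2), this is $\lesssim\sum_I(\epsilon/m)L_I\lesssim\epsilon$.

*Error from $\tilde\mu$.* For each of the $2m$ possible values of $J$, the corresponding arcs $\tau_JI$ are disjoint subsets of $B$. This error is thus $\lesssim\epsilon m|B|\lesssim\epsilon$.

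An error $e$ in one integral $\int\psi\mu$ changes the piecewise Legendre expansion by $O(|e|)$ in $L^1$. The exact expansion is within $O(k^{-\alpha})=O(\epsilon)$ of $\mu$. Hence $E\int|\hat\mu-\mu|\lesssim\epsilon$. By the choice of $\hat\rho$ and by (2.2),
$$\Big|\int_{\rho(s)}^{\hat\rho(s)}\tilde g\,t\,dt\Big|\lesssim|\hat\mu(s)-\mu(s)|+r\epsilon^{1/2}.$$
Since $r^2\lesssim\epsilon$, we obtain $E|\hat K\triangle K|\lesssim\epsilon$, and so $E\|\tilde g1_{\hat K}-f\|^2\lesssim\epsilon$. Now (A.2) and (A.4) complete the proof. ∎

*A.3. Upper bound in Theorem 3.*

**Lemma 5.** *From $N\ge1$ observations on $X$ one can construct $\hat f_X$ with $E\|\hat f_X-f_X\|^2\lesssim N^{-2\alpha/(2\alpha+1)}$, uniformly over $\mathcal F$. The same holds for $Y$.*

*Proof.* The density $f_X$ is the difference of the values of $G$, from Lemma 2, on the upper and lower boundaries. Differentiating and using (A.1) gives $|f_X^{(j)}|\lesssim D^{1/2-j}$ for $0\le j\le\alpha$.

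Round the ends of the support inwards to multiples of $\eta$, and discard a further length $\eta$ at each end. This costs $O(\eta)$ in $L^2$. Split the remainder dyadically, from the rounded ends, into intervals of length $O(2^{-i})$ on which $D\asymp2^{-i}$. After rescaling such an interval, $2^{i/2}f_X$ has $\alpha$ bounded derivatives. By (F2), uniform accuracy $\eta$ on it costs log-cardinality $O\{1+(2^{i/2}\eta)^{-1/\alpha}\}$.

Summing over $i$, the marginals have an $O(\eta)$-net in $L^2$ of log-cardinality $O(\eta^{-1/\alpha})$. Apply Lemma 1 with $\eta=N^{-\alpha/(2\alpha+1)}$. ∎

**Lemma 6.** *Let $K_0$ be hyperbolic. There exist $\eta_1,C>0$ with the following property. If $g\in\mathcal G$, and $K,K'\in\mathcal K$ are within Hausdorff distance $\eta_1$ of $K_0$, then the marginals $\Delta_X,\Delta_Y$ of $g(1_K-1_{K'})$ satisfy*
$$|K\triangle K'|\le C\,(\|\Delta_X\|+\|\Delta_Y\|).$$

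*Proof.* Put $W=\|\Delta_X\|+\|\Delta_Y\|$. As $\eta_1\to0$, the boundaries of $K$ and $K'$ approach $\partial K_0$ uniformly in $C^1$. Call $z\in\partial K_0$ *controlled* if it has a planar neighbourhood $O$ such that, for small $\eta_1$, $|(K\triangle K')\cap O|\lesssim W$ uniformly in $K,K',g$. By compactness it suffices to prove that every point is controlled.

Suppose $\sigma_Xz\ne z$. Vertical lines close to $z$ meet $K\triangle K'$ in two segments, one near $z$ and one near $\sigma_Xz$, and $\Delta_X$ is the sum of their signed $g$-masses. So $z$ is controlled if and only if $\sigma_Xz$ is. This is trivially true when $\sigma_Xz=z$, and the same holds for $\sigma_Y$. The controlled points thus form an open set invariant under both involutions. By (F1), we need only treat periodic points.

Let $T^Qz_0=z_0$ and $\lambda=(T^Q)'(z_0)$. Each involution conjugates $T$ to $T^{-1}$, and so inverts the multiplier. We may therefore assume $\lambda<1$. For the same reason, no $\tau_jz_0$ is a turning point.

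Now use the involutions of $K$. For $z\in\partial K$ near one of the points $\tau_jz_0$, let $U(z)$ and $V(z)$ be the integrals of $g$ along the short vertical and horizontal segments from $z$ to $\partial K'$. Let $\ell(z)$ be the absolute slope of $\partial K$ at $z$. Regarding $\Delta_X,\Delta_Y$ as functions on the plane, we have
$$U(z)\le U(\sigma_Xz)+|\Delta_X(z)|,\qquad V(z)\le V(\sigma_Yz)+|\Delta_Y(z)|,\qquad U(z)=\{1+o(1)\}\,\ell(z)V(z).$$
Here $o(1)$ is uniformly small when the neighbourhoods and $\eta_1$ are small. The last relation holds because the ratio of the two segment lengths is the absolute slope of a short chord of $K'$.

In the coordinate $x$ we have $|T'(z)|=\ell(\sigma_Xz)/\ell(Tz)$. Going once round the orbit therefore gives
$$U(z)\le\{\lambda+o(1)\}\,U(T^Qz)+C\sum_{j<2Q}\big(|\Delta_X|+|\Delta_Y|\big)(\tau_jz).$$
Fix a short $x$-interval $A$ centred at the abscissa of $z_0$, and identify it with the nearby arc of $\partial K$. For small $\eta_1$, the map $T^Q$ sends $A$ into itself, with derivative $\lambda+o(1)$. Taking $L^2(A)$ norms and changing variables,
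$$\|U\|_{L^2(A)}\le\{\lambda^{1/2}+o(1)\}\,\|U\|_{L^2(A)}+CW .$$
Since $\lambda<1$, this gives $\int_AU\lesssim W$. So $z_0$ is controlled. ∎

Take $\eta_0\le\eta_1/2$ and $\eta=n^{-\beta/(\beta+1)}$. Let $(g',K')$ be the pair chosen for $\mathcal L_3$ in the cell of the true $(g,K)$. Its definition and (2.2) show that the marginals of $g(1_K-1_{K'})$ have norms $\lesssim\eta+\|\hat f_X-f_X\|+\|\hat f_Y-f_Y\|$. By Lemmas 5 and 6 and (2.2),
$$E\|g'1_{K'}-f\|^2\lesssim\eta+N^{-\alpha/(2\alpha+1)}.$$
Also $\log\#\mathcal L_3\lesssim\eta^{-1/\beta}=n\eta$. Apply (A.2) with $i=1$ and $i=3$. ∎

*A.4. Lower bounds in Theorems 1 and 3.* Fix a nonzero $C^\infty$ function $\chi\ge0$ supported in $[-1,1]$. Put $\delta=ak^{-\alpha}$, where $a$ is a small constant and $k$ is specified in each case. The implied constants below do not depend on $a$.

Suppose all densities in a family are bounded by $1+C\delta$ times one density. Then each pair contributes at most $C\delta$ to the divergence in (F3). We obtain that one density by enlarging the support by $O(\delta)$ and renormalising.

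*Theorem 1.* Let $\varphi=\pi\theta$ and $k=n^{1/(\alpha+1)}$. Extend (2.1) to
$$\Phi(s,v)=\big(\cos(s+v),\ \cos(s-\varphi-v)\big).$$
The map $(s,v)\mapsto(-s,-v)$ preserves the first coordinate of $\Phi$, and $(s,v)\mapsto(2\varphi-s,-v)$ preserves the second. Both preserve $ds\,dv$. As $\theta$ is rational, they generate a finite group.

Choose a closed arc $A$ whose images under this group are disjoint; these images contain no turning point. Near them $\Phi$ is a diffeomorphism, with absolute Jacobian $2\{(1-x^2)(1-y^2)\}^{1/2}$. Let $g$ be a constant multiple of a fixed smooth positive function, constant outside a compact set, that equals the reciprocal of this Jacobian there. Then $g\,dx\,dy$ pulls back to a constant multiple of $ds\,dv$.

Place $d\asymp k$ disjoint lenses $\{0<v<\delta\chi(k(s-s_l))\}$ over $A$. Let $\Lambda_l^0$ and $\Lambda_l^1$ be the unions of the images of the $l$th lens under even and odd products of the generators, respectively. Each generator exchanges $\Lambda_l^0$ and $\Lambda_l^1$. So the restrictions of $g$ to $\Phi(\Lambda_l^0)$ and $\Phi(\Lambda_l^1)$ have the same two marginals.

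For $\omega$ in a code, remove all the sets $\Phi(\Lambda_l^i)$ from $E_\varphi$, and then add the sets $\Phi(\Lambda_l^{\omega_l})$. Up to a null set the result is a region $K_\omega$ with boundary $s\mapsto\Phi(s,v_\omega(s))$, where $v_\omega$ is a sum of disjoint bumps and has $C^\alpha$ norm $O(a)$. Hence $K_\omega\in\mathcal K$. Periodic orbits that avoid the images of $A$ are unchanged, so $\theta(K_\omega)=\theta$.

The functions $g1_{K_\omega}$ have identical marginals, and a single normalisation makes them all densities. Their mutual squared distances are $\gtrsim\delta$. The divergence is $\lesssim n\delta=ak$, even if $p=q=\infty$. For small $a$, (F3) applies. ∎

*Theorem 3.* First keep $K=K_0$ and take $k=n^{1/(2\beta+2)}$. Choose $d\asymp k^2$ disjoint interior bumps $ak^{-\beta}\chi'(k(x-x_l))\,\chi'(k(y-y_l))$, and add subsets of them to the uniform density according to a code. The marginals do not change, the divergence is $\lesssim a^2k^2$, and the squared distances are $\gtrsim a^2k^{-2\beta}$. This gives the term $n^{-\beta/(\beta+1)}$.

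For the other term we may assume, by symmetry, that $N=q<\infty$. Let $k=\max\{n^{1/(\alpha+1)},N^{1/(2\alpha+1)}\}$. Choose a closed interval in the projection of $K_0$ that contains the abscissa of no turning point. Over it, move the vertical chords of $K_0$ upwards by $\delta\sum_l\omega_l\chi(k(x-x_l))$, using $d\asymp k$ disjoint bumps.

The uniform densities on the resulting ovals lie in $\mathcal H$ and share $f_X$. Their $Y$-marginals change by $O(\delta)$, and only where $f_Y$ is bounded away from zero. The divergence is $\lesssim n\delta+N\delta^2\lesssim ak$, and the squared distances over a code are $\gtrsim\delta$. Apply (F3). ∎

*A.5. Lower bound in Theorem 2.* Interchanging the coordinates inverts $T$ and reverses orientation, so it preserves $\mathcal F_\theta$. We may thus take $q=N$ and $p=\infty$. More data cannot increase the minimax risk. So we may also raise $N$, if necessary, to a constant multiple of $n^{(2\alpha+1)/(\alpha+1)}$ that makes $m\ge6$.

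Then $\epsilon=(nN)^{-\alpha/(3\alpha+2)}$ in (2.4), and
$$k/m\asymp n\epsilon\asymp N\epsilon^2/m^2\gtrsim n^{1-\kappa},\qquad k\epsilon m^3=o(1).\tag{A.5}$$
The last relation follows from (A.3), since $r\gtrsim\epsilon m^{\alpha/(\alpha+1)}\ge\epsilon m^{1/2}$. Put $\delta=a\epsilon$ and $\varphi=\pi\theta$.

*Step 1: nearly invariant perturbations.* A *chain* is a set of points $\pm s_j$ of $\mathbb R/2\pi\mathbb Z$, where $s_j=s_0+2j\varphi$ and $0\le j\le m$. We claim that there are $d\asymp k/m$ chains whose points are all at least $4/k$ apart, and at least $c/m$ from the zeros of $\sin s\,\sin(s-\varphi)$.

Choose the chains in turn. The second requirement excludes values of $s_0$ of measure $O(c)$. Separation from one earlier chain excludes measure $O(m/k)$, because it depends on the two indices only through their sum or difference. The same is true of separation between the $s_j$ and the $-s_{j'}$. The $s_j$ themselves are separated, by (A.5) and because $\theta$ is of Roth type. For small $c$ this proves the claim.

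For the $l$th chain put $t_j=s_j+\varphi$ and
$$b_j=\frac1m\min\Big\{\sum_{0\le i<j}\sin^2t_i,\ \sum_{j\le i<m}\sin^2t_i\Big\},\qquad \mu_l(s)=\delta\sum_{j=0}^mb_j\big\{\chi(k(s-s_j))-\chi(k(-s-s_j))\big\},$$
with the bumps read on the circle. Then $b_0=b_m=0$ and $|b_{j+1}-b_j|\le m^{-1}\sin^2t_j$. Also $\sin^2t_i+\sin^2t_{i+1}\ge1-|\cos2\varphi|>0$. Hence $b_j\gtrsim1$ for $m/3\le j\le2m/3$, and $\int|\mu_l|\gtrsim\delta m/k$.

For $\omega\in\{0,1\}^d$ let $\mu=\mu_\omega=\sum_l\omega_l\mu_l$, an odd function. The difference $\mu(t+\varphi)-\mu(t-\varphi)$ is a sum of bumps at the points $\pm t_j$, with coefficients $\delta(b_{j+1}-b_j)$. At most two of these overlap anywhere, and $|\sin t_j|=|\sin(s_{j+1}-\varphi)|\gtrsim1/m$. Therefore
$$|\mu(t+\varphi)-\mu(t-\varphi)|\lesssim\delta m^{-1}\sin^2t .\tag{A.6}$$

*Step 2: the ovals.* Put $w(s)=\mu(s)/\sin s$. For $|\varphi'-\varphi|\le1/k$, let $K(\varphi',\omega)$ have boundary
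$$s\mapsto\big(\cos s,\ \cos(s-\varphi')+w(s)\big).\tag{A.7}$$
Since $w$ is even, this set is obtained by translating the vertical chords of $E_{\varphi'}$. Its area is $\pi\sin\varphi'$, and its uniform density has $X$-marginal exactly $(2/\pi)(1-x^2)^{1/2}$.

On the support of one bump, $S_X=|\sin s|$ and $S_Y=|\sin(s-\varphi')|$ vary only by bounded factors. Both are $\gtrsim1/m$, and at least one is $\gtrsim1$. Write $O_k(A)$ for a function whose $i$th derivative is $O(Ak^i)$ for $0\le i\le\alpha$. Then $w=O_k(\delta/S_X)$.

Reparametrise by $s=u+e(u)$, so that the ordinate in (A.7) becomes $\cos(u-\varphi')$. The equation for $e$ is
$$e\int_0^1\sin(u-\varphi'+ve)\,dv=w(u+e).$$
It has the form $ke=F(ku,ke)$, where $F$ and its derivatives are $O\{k\delta/(S_XS_Y)\}=O(k\delta m)=o(1)$. The implicit function theorem and Taylor's formula give
$$e=O_k\Big(\frac{\delta}{S_XS_Y}\Big),\qquad e(u)=\frac{w(u)}{\sin(u-\varphi')}+O\Big(\frac{\delta^2mk}{S_XS_Y}\Big),$$
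with $e=0$ off the bumps. The boundary is thus also $u\mapsto(\cos u+\xi(u),\,\cos(u-\varphi'))$, where
$$\xi=O_k(\delta/S_Y),\qquad\xi(u)=-\frac{\mu(u)}{\sin(u-\varphi')}+O\Big(\frac{\delta^2mk}{S_Y}\Big).\tag{A.8}$$
On each bump, one of the two parametrisations is an $O_k(\delta)$ perturbation of that of $E_{\varphi'}$. Since $\delta k^\alpha=a$, it follows that $K(\varphi',\omega)\in\mathcal K$ for small $a$, and that $d_H\{K(\varphi',\omega),E_{\varphi'}\}\lesssim\delta$.

*Step 3: the rotation number.* The involutions are $s\mapsto-s$ and $u\mapsto2\varphi'-u$, and $s-u=O(\delta m)$. So the rotation number is $\varphi'/\pi+O(\delta m)$. It is continuous in $\varphi'$, and $\delta m=o(1/k)$. Hence there is $\varphi_\omega=\varphi+O(\delta m)$ for which $K_\omega=K(\varphi_\omega,\omega)$ has rotation number exactly $\theta$. Let $f_\omega\in\mathcal F_\theta$ be uniform on $K_\omega$.

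*Step 4: the $Y$-marginal.* Take $\varphi'=\varphi_\omega$. For $0<t<\pi$, the chord at height $\cos t$ has ends $u=\varphi'\pm t$. By (A.8) and the oddness of $\mu$, its length is
$$2\sin\varphi'\sin t+\frac{\mu(t+\varphi')-\mu(t-\varphi')+O(\delta^2mk)}{\sin t},$$
and the second term vanishes unless $\sin t\gtrsim1/m$. Replacing $\varphi'$ by $\varphi$ inside $\mu$ changes the numerator by $O(\delta^2mk)$. By (A.6) and (A.5), the chi-squared divergence of the $Y$-marginal from $(2/\pi)(1-y^2)^{1/2}$ is at most a constant times
$$\int_{\sin t\gtrsim1/m}\Big(\frac{\delta}{m}+\frac{\delta^2mk}{\sin t}\Big)^2dt\lesssim\frac{\delta^2}{m^2}+\delta^4m^3k^2\lesssim\frac{\delta^2}{m^2}.$$

*Step 5: conclusion.* Sort the points of a code by placing $\varphi_\omega$ in intervals of length $\delta^2$. The number of intervals is polynomial in $n$, while $d\gtrsim n^{1-\kappa}$. So one interval contains a subfamily $\Omega$ with $\log\#\Omega\gtrsim d$.

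The chord translations in Step 2 are small compared with the chords, because $\delta m^2=o(1)$. Thus, for distinct $\omega,\omega'\in\Omega$,
$$\|f_\omega-f_{\omega'}\|^2\gtrsim|K_\omega\triangle K_{\omega'}|\ge\int|\mu_\omega-\mu_{\omega'}|-O(\delta^2)\gtrsim\delta .$$
All these ovals lie within $O(\delta)$ of a single ellipse. The total divergence is therefore $\lesssim n\delta+N\delta^2/m^2\lesssim ad$, by (A.5). For small $a$, (F3) gives $R(\mathcal F_\theta)\gtrsim\epsilon$. ∎

*A.6. Proof of Theorem 4.* Parametrise $\partial K$ by $\mathbb R/\mathbb Z$, anticlockwise at constant speed, and restrict $t$ to a bounded interval. The chord map of $K^t$ is conjugate to $T_t=\sigma_t\sigma_X$, where $\sigma_t$ exchanges the ends of the chords of $K$ with slope $t$. The direction of the line through two boundary points, taken to be the tangent when they coincide, is a $C^2$ function with positive partial derivatives. Hence $T_t(s)$ is $C^2$ in $(s,t)$, and its lift satisfies $\partial_tT_t\gtrsim1$. In particular, $\theta(t)=\theta(K^t)$ is continuous and nondecreasing.

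For each fraction $P/Q$, the solutions of $T_t^Qs=s+P$ locally form the graph of a $C^1$ function $t(s)$. A periodic point has multiplier 1 exactly when $t'(s)=0$. By Sard's theorem, $K^t$ is hyperbolic for almost every $t$ at which $\theta(t)$ is rational.

Now let $\theta(t)$ be irrational, with consecutive convergents $P/Q$ and $P'/Q'$, where $Q$ is large. We claim that $t$ is within $O\{1/(QQ')\}$ of the interval $\theta^{-1}(P/Q)$. Assume $\theta(t)<P/Q$, the other case being symmetric, and write $T=T_t$.

By (F1) we can choose $s$ so that the intervals $I_j=T^j[T^Qs-P,\,s]$ satisfy $\sum_{j=1}^Q|I_j|\le2Q/Q'$. As $\log T'$ is Lipschitz, $(T^j)'\lesssim|I_j|/|I_0|$ on $I_0$ for $j\le Q$. Suppose $T_{t'}\ge T+\Delta$ with $\Delta>0$. Put $v_0=T^Qs-P$ and $v_j=T^{-j}T_{t'}^jv_0$. Then $T^jv_j\ge T^jv_{j-1}+\Delta$.

If $v_Q\le s$, all the $v_j$ lie in $I_0$, and so $v_j-v_{j-1}\gtrsim\Delta|I_0|/|I_j|$. Summing and using the Cauchy–Schwarz inequality,
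$$1\gtrsim\Delta\sum_{j=1}^Q|I_j|^{-1}\ge\tfrac12\Delta QQ'.$$
Thus, if $t'-t$ is a large multiple of $1/(QQ')$, we have $v_Q>s$. That is, $T_{t'}^Qv_0>v_0+P$, whence $\theta(t')\ge P/Q$. The claim follows by continuity.

If $\theta(t)$ is irrational and not of Roth type, then $Q'\ge Q^{1+\zeta}$ infinitely often, for some rational $\zeta>0$. For infinitely many fractions, $t$ then lies outside $\theta^{-1}(P/Q)$ but within $O(Q^{-2-\zeta})$ of it. The measures of these sets are summable over $P$ and $Q$. The Borel–Cantelli lemma completes the proof. ∎
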